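# The Price of Exact Coverage in Selective Inference for Group Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Barber, Jain and Lafferty gave a conservative lower confidence bound for the effect size of a selected group of $k$ variables. We ask what is lost if conditional coverage must equal its nominal level for every mean. Our main technical result, for $k\ge2$ and selection regions with bounded slices, limits the power of any such procedure through the exit time of a Brownian motion. We apply it to iterative hard thresholding with step size below one, in a Gaussian design with one active group, $s\ge\sqrt n$ selected null groups, and $\log n\ll k\ll\sqrt{n/s}$. There every exact bound is asymptotically a coin toss at signal strengths $o(s\sqrt{k/(n\log n)})$, although the conservative bound is informative at signals that can be polynomially weaker. For exact tests, this threshold is sharp up to the logarithm. We also show that when the group lasso selects a single orthonormal group from a full-rank design, a finite exact bound that is monotone in the observed effect exists if and only if that group is orthogonal to all the others.

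## 1 Introduction

Selective inference assesses the parameters of a model after conditioning on the event that the model was chosen. For a single coefficient chosen by the lasso, Lee et al. [7] obtain p-values and confidence intervals that are both exact. For a group of variables, the parameter is the length $\|\mathcal P_{\mathcal L}\mu\|$ of a projection of the mean. Loftus and Taylor [9] give an exact test that this length is zero. Yang, Barber, Jain and Lafferty [14] add a lower confidence bound $L_\alpha$, whose coverage is at least $1-\alpha$ and exceeds that level in their simulations. Later work of Panigrahi et al. [11] treats group lasso coefficients by approximate methods.

It is natural to regard this overcoverage as slack that a better analysis would remove. In this paper we show that removing it can destroy the inference. In a Gaussian design of the type simulated in [14], there is a range of signal strengths over which $L_\alpha/\|\mathcal P_{\mathcal L}\mu\|\to1$, while *every* bound with exact coverage is nonpositive with probability tending to $1-\alpha$.

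The closest results concern linear targets. Kivaranovic and Leeb [6] show that the intervals of [7] can have infinite expected length. Hoff and Tokdar [4] show that, for the largest of several normal observations, exact coverage forces conditioning on the other observations and hence infinite expected length. Ota [10] proves that lasso selection regions in proportional Gaussian designs shrink to Poisson hyperplane cells. He shows that exact intervals then cannot have length $o_P(\sqrt n)$, whereas conservative ones attain expected length $O(\log n)$ when $\lim p/n<1$.

In [4, 10], an exact procedure inherits the defects of the standard procedure that conditions on the nuisance statistic. Here, exact procedures are far *worse* than the standard one, which conditions on that statistic and on more. The cause is the unknown direction of $\mathcal P_{\mathcal L}\mu$, which has no counterpart for a linear target.

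Section 2 states the general inequality. Section 3 applies our tools to iterative hard thresholding (IHT) and to the group lasso. Proofs are in the appendix.

## 2 Main results: exact inference over subspaces

Let $Y\sim\mathcal N(\mu,I_n)$, with $\mu\in\mathbb R^n$ unknown and the known variance scaled to one. Fix a subspace $\mathcal L$ of dimension $k\ge2$ and a selection event $\mathcal A\subseteq\mathbb R^n$ of positive measure. For $w\perp\mathcal L$, the *slice* of $\mathcal A$ at $w$ is $\mathcal A_w=\{v\in\mathcal L:v+w\in\mathcal A\}$. We identify $\mathcal L$ with $\mathbb R^k$ and write $\varphi_\theta$ for the $\mathcal N(\theta,I_k)$ density. Norms are Euclidean or operator norms.

### 2.1 Background: The conservative bound

Put $R=\|\mathcal P_{\mathcal L}Y\|$, $U=\mathcal P_{\mathcal L}Y/R$ and $\mathcal R_Y=\{r>0:rU+\mathcal P_{\mathcal L}^\perp Y\in\mathcal A\}$. Define

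$$f_Y(t)=\frac{\int_{r\in\mathcal R_Y,\,r>R}r^{k-1}e^{-r^2/2+rt}\,dr}{\int_{r\in\mathcal R_Y}r^{k-1}e^{-r^2/2+rt}\,dr}.\tag{1}$$

This function increases from 0 to 1, and $L_\alpha$ is the solution of $f_Y(t)=\alpha$. Theorem 1 of [14] states that, given $Y\in\mathcal A$,

$$\mathbb P\{L_\alpha\le\|\mathcal P_{\mathcal L}\mu\|\}\ \ge\ \mathbb P\{L_\alpha\le\langle U,\mu\rangle\}=1-\alpha.$$

### 2.2 Exact bounds and exact tests

Fix $\alpha\in(0,1)$. A lower bound $\widehat L$, possibly randomized, is *exact* if

$$\mathbb P_\mu\{\widehat L\le\|\mathcal P_{\mathcal L}\mu\|\mid Y\in\mathcal A\}=1-\alpha\quad\text{for all }\mu.$$

A test with rejection probability $\psi(Y)\in[0,1]$ is *exact at* $\rho$ if

$$\mathbb E_\mu[\psi(Y)\mid Y\in\mathcal A]=\alpha\quad\text{whenever }\|\mathcal P_{\mathcal L}\mu\|=\rho.$$

An exact bound gives such a test at every $\rho$, namely $\psi=\mathbb P\{\widehat L>\rho\mid Y\}$. So does an exact two-sided confidence set. By continuity, every unbiased level-$\alpha$ test of $\|\mathcal P_{\mathcal L}\mu\|\le\rho$ is also exact at $\rho$.

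For a test that is exact at $\rho$, let $F_w(v)=(\psi(v+w)-\alpha)\mathbb 1\{v\in\mathcal A_w\}$. As in [3, 4], we use the completeness of $\mathcal P_{\mathcal L}^\perp Y$. Applying it for a countable dense set of $\theta$ and then using continuity shows that, for almost every $w$, the function $F=F_w$ satisfies

$$\int F\varphi_\theta=0\quad\text{for all }\|\theta\|=\rho.\tag{2}$$

### 2.3 Key lemma: The potential of an exact test

For $\rho>0$, let

$$\Gamma(v)=\frac12\int_0^\infty e^{-\rho^2t/2}(2\pi t)^{-k/2}e^{-\|v\|^2/2t}\,dt.$$

This kernel is integrable, radial and strictly decreasing in $\|v\|$. Its Fourier transform is $(\rho^2+\|\xi\|^2)^{-1}$.

**Lemma 1** (Vanishing potential). *Let $F$ be bounded and satisfy (2) with $\rho>0$. The continuous function $H=-\Gamma*(F\varphi_0)$ solves $(\Delta-\rho^2)H=F\varphi_0$ in the sense of distributions. Moreover:*

*(i) If $F$ vanishes on an open half-space, then $H$ vanishes on its closure.*

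*(ii) If $F$ vanishes outside a compact set with connected complement, then so does $H$.*

This is a version of the classical description of nonradiating sources; see [2] and [5, Section 7.3]. Differential operators and analytic continuation were used to describe similar tests by Wijsman [13] and Linnik [8]. Andrews [1] found that similar tests of moment inequalities have poor power. Our contribution is to turn the vanishing of $H$ into a quantitative limit on selective inference.

### 2.4 A limit on the power of exact tests

Let $\mathcal K\supseteq\mathcal A$ be a closed set whose slices are compact and have connected complements in $\mathcal L$. Compact convex slices qualify. Let $B$ be a standard Brownian motion in $\mathbb R^n$, independent of $Y$, and define

$$\tau=\inf\{u\ge0:\ Y+\mathcal P_{\mathcal L}(u\mu+B_u)\notin\mathcal K\}.$$

Thus $\tau$ measures how much further data can be accumulated in $\mathcal L$ before the response leaves $\mathcal K$.

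**Theorem 1** (Exit time inequality). *Let $\psi$ be exact at some $\rho>0$. For any $\mu$, put $D=\big|\|\mathcal P_{\mathcal L}\mu\|^2-\rho^2\big|$. Then for every $t>0$,*

$$\big|\mathbb E_\mu[(\psi-\alpha)\mathbb 1_{\mathcal A}]\big|\le\mathbb E_\mu\big[(e^{D(\tau\wedge t)/2}-1)\mathbb 1_{\mathcal A}\big]+\frac{De^{Dt/2}}{\sqrt{2k}}\sqrt{\mathbb P_\mu\{Y\in\mathcal A\}\,\mathbb P_\mu\{\tau\ge t\}}.$$

The bound $L_\alpha$ needs room inside $\mathcal A$ along a single ray. An exact procedure needs room for a Brownian motion, which moves in all $k$ coordinates at once and covers a given distance in $1/k$ of the time that one coordinate takes. This is the source of the factor $\sqrt k$ below.

## 3 Applications to group sparse regression methods

### 3.1 Iterative hard thresholding

Let $X$ have i.i.d. $\mathcal N(0,1/n)$ entries, with $G$ groups of $k$ columns each. Let $\mu=X\beta$, where $\beta$ is supported on group 1 and $\|\beta\|=a$.

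We run IHT from zero for a fixed number $T\ge1$ of iterations, with a fixed step size $\eta\in(0,1)$. An iteration replaces $b$ by $b-\eta X^\top(Xb-Y)$ and keeps the $s+1$ groups of largest norm. Following [14], the selection event is the sequence of supports. We test group 1, so $\mathcal L$ is the span of $X_1$ after projecting out the other groups in the final support.

We let $n\to\infty$ with

$$\frac{k}{\log n}\to\infty,\quad s\ge\sqrt n,\quad k^2s=o(n),\quad \frac sG\to\kappa\in(0,1),\quad \frac{a^2}{\sqrt k}\to\infty,\quad a^2\le ks,\tag{3}$$

and we define

$$\Lambda=\frac s{\sqrt n},\qquad M=\Lambda\sqrt k,\qquad m=\frac{a^2}{\sqrt{k+a^2}}.$$

Procedures may depend measurably on $X$. Exactness is required for almost every design and each selection event that retains group 1. The probabilities below average over $X$ and $Y$.

**Theorem 2** (The price of exactness). *Under (3), group 1 is selected with probability tending to one, and $\|\mathcal P_{\mathcal L}\mu\|/a\to1$ in probability. Furthermore:*

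*(a) If $m/\Lambda\to\infty$, then $L_\alpha/m\to1$ in probability.*

*(b) Suppose $\rho=\rho_n>0$ and $a+\rho=o(M/\sqrt{\log n})$. Every test that is exact at $\rho$ has power tending to $\alpha$. Every exact lower bound satisfies*

$$\mathbb P\{\widehat L\le0\}\to1-\alpha,\qquad\mathbb P\{\widehat L>\rho\}\to\alpha.$$

*(c) If $a/M\to\infty$ and $0<\rho\le a/2$, then some test that is exact at $\rho$ has power tending to one.*

Two special cases show the size of the gap.

*Special case 1: $s\sim\sqrt n$ and $k\sim n^{1/5}$.* The conservative bound is positive with probability tending to one once $a\gg k^{1/4}$. This is the detection threshold of the $\chi^2$ test with no selection at all. Exact bounds are uninformative until $a$ reaches order $\sqrt{k/\log k}$.

*Special case 2: $s\sim n^{7/12}$ and $k\sim n^{1/6}$.* Throughout the range $\sqrt k\ll a\ll k/\sqrt{\log k}$, the conservative bound recovers the effect size with vanishing relative error. An exact bound is either nonpositive or too large by a diverging factor.

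### 3.2 The group lasso

Exactness has a cost in fixed dimension too. Call $\widehat L$ *monotone* if, for each $\rho$, the probability $\mathbb P\{\widehat L>\rho\mid Y\}$ is nondecreasing in $R$ when $U$ and $\mathcal P_{\mathcal L}^\perp Y$ are held fixed. By (1), $L_\alpha$ is monotone.

The group lasso minimizes $\frac12\|Y-Xb\|^2+\lambda\sum_h\|b_h\|$, where $\lambda>0$.

**Theorem 3** (Exactness and monotonicity). *Let $X$ be fixed with full column rank, and let $X_g$ consist of $k\ge2$ orthonormal columns spanning $\mathcal L$. Let $\mathcal A$ be the event that the group lasso selects group $g$ alone. A finite, exact, monotone lower bound exists if and only if $X_g^\top X_h=0$ for all $h\ne g$.*

Any nonzero correlation with another group, however small, therefore rules out such a bound.

## 4 Conclusion

The overcoverage of $L_\alpha$ cannot in general be removed without losing power or monotonicity. For IHT under (3), the loss in signal strength can be of order $\sqrt{k/\log n}$.

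Like the impossibility results for exact coverage in [4, 10], ours concern equality and do not extend to a fixed tolerance. Reporting $+\infty$ with probability $\alpha-\delta$, and $L_\delta$ otherwise, has miscoverage in $[\alpha-\delta,\alpha]$, and Theorem 2(a) applies to $L_\delta$. We have not determined whether the logarithm in Theorem 2(b) is needed, or whether the tests in part (c) can be nested to form a lower bound.

## A Proofs

### A.1 Proof of Theorem 1

Fix a slice $w$ at which (2) holds. Put $F=F_w$, $\theta=\mathcal P_{\mathcal L}\mu$ and $d=\|\theta\|^2-\rho^2$. By Lemma 1(ii), the function $q(v)=H(v)e^{\langle\theta,v\rangle-\|\theta\|^2/2}$ is supported in $\mathcal K_w$. It satisfies

$$\mathsf Qq=F\varphi_\theta,\qquad \mathsf Q=\sum_i(\partial_i-\theta_i)^2-\rho^2=\Delta-2\langle\theta,\nabla\rangle+d.$$

Integrating gives

$$\int F\varphi_\theta=d\int q.\tag{4}$$

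*Step 1: an a priori bound.* We use a case of an inequality of Trèves [12]. In $L^2(dv/\varphi_\theta)$, the formal adjoint of $A_i=\partial_i-\theta_i$ is $A_i^*=-\partial_i-v_i$. Since $[A_i^*,A_j]=\delta_{ij}$, we have $[\mathsf Q^*,\mathsf Q]=4\sum_iA_iA_i^*+2k$. For smooth compactly supported $f$ it follows that, in this norm,

$$\|\mathsf Qf\|^2=\|\mathsf Q^*f\|^2+4\sum_i\|A_i^*f\|^2+2k\|f\|^2.$$

Mollification commutes with $\mathsf Q$, so we can pass to the limit and obtain

$$\int\frac{q^2}{\varphi_\theta}\le\frac1{2k}\int F^2\varphi_\theta\le\frac1{2k}\int_{\mathcal A_w}\varphi_\theta.\tag{5}$$

*Step 2: stopping at the boundary.* For $u>0$ let $S_u(v)=\mathbb P\{\tau\ge u\mid Y=v+w\}$. We claim that

$$e^{dt/2}\int qS_t-\int q=\frac12\int_0^te^{du/2}\Big(\int F\varphi_\theta S_u\Big)du.\tag{6}$$

Let $O$ be the open $\varepsilon$-neighborhood of $\mathcal K_w$. Let $\mathsf T_u$ be the semigroup of Brownian motion with drift $-\theta$, killed on leaving $O$. On $C_c^\infty(O)$ its generator is $(\mathsf Q-d)/2$. For such $f$, Dynkin's formula gives

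$$e^{dt/2}\mathsf T_tf-f=\frac12\int_0^te^{du/2}\,\mathsf T_u\mathsf Qf\,du.$$

By time reversal, $\int\mathsf T_uf=\int fS_u^O$, where $S_u^O(v)$ is the probability that Brownian motion with drift $+\theta$, started at $v$, stays in $O$ during $[0,u]$.

Integrate the last display over $v$, with $f$ a mollification of $q$. As the mollifier shrinks, $f\to q$ and $\mathsf Qf\to F\varphi_\theta$ in $L^1$. Then let $\varepsilon\downarrow0$, so that $S_u^O\downarrow S_u$. This proves (6).

*Step 3: conclusion.* Equations (4) and (6) give

$$\int F\varphi_\theta=de^{dt/2}\int qS_t-\int F(v)\varphi_\theta(v)\,\mathbb E\big[e^{d(\tau\wedge t)/2}-1\mid Y=v+w\big]\,dv.$$

For the first term, use (5) and $(\int qS_t)^2\le\int q^2/\varphi_\theta\cdot\int S_t\varphi_\theta$. For the second, use $|F|\le\mathbb 1_{\mathcal A_w}$ and $|e^x-1|\le e^{|x|}-1$. Averaging over $w=\mathcal P_{\mathcal L}^\perp Y$ and applying the Cauchy–Schwarz inequality proves the theorem. $\square$

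### A.2 Proof of Lemma 1

The function $H$ is continuous because $\Gamma$ is integrable and $F\varphi_0$ is bounded. The differential equation follows by taking Fourier transforms.

The transform $\Psi(\zeta)=\int F(v)\varphi_0(v)e^{\zeta^\top v}dv$ is entire on $\mathbb C^k$. By (2), it vanishes on the real sphere of radius $\rho$. For orthonormal $e,e'$, the entire function $\omega\mapsto\Psi(\rho e\cos\omega+\rho e'\sin\omega)$ is zero for real $\omega$, hence for all $\omega$. Taking $\omega$ imaginary yields

$$\Psi(\nu e+i\xi)=0\quad\text{for all }\xi\perp e,\quad\text{where }\nu=\sqrt{\rho^2+\|\xi\|^2}.\tag{7}$$

For (i), rotate so that the half-space is $\{v_1>b\}$, and write $v=(v_1,v')$. The Fourier transform of $\Gamma$ in $v'$ is $e^{-\nu|v_1|}/(2\nu)$. Since $F$ is supported in $\{v_1\le b\}$, for $x>b$ we get

$$\int H(x,v')e^{i\xi^\top v'}dv'=-\frac{e^{-\nu x}}{2\nu}\Psi(\nu e_1+i\xi)=0$$

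by (7). Hence $H(x,\cdot)=0$, and continuity gives (i).

For (ii), part (i) shows that $H=0$ outside a large ball. Outside the compact set, $H$ solves $(\Delta-\rho^2)H=0$ and so is real analytic. That region is connected, so $H$ vanishes on all of it. $\square$

### A.3 The selection region of IHT

We assume (3) and take $n$ large. The constants $c,C>0$ depend only on $\kappa,\eta,T$. Rotating within group 1, we may assume that $\mu=ax$, where $x$ is the first column of $X$.

For $J\subseteq\{2,\dots,G\}$ with $|J|=s$, put $\mathcal S=J\cup\{1\}$ and $\mathcal L=\operatorname{span}(\mathcal P_{X_J}^\perp X_1)$. Let $\mathcal A_J$ be the event that every iteration selects $\mathcal S$. Define

$$\gamma(y)=\min_{h\in J}\|X_h^\top y\|,\qquad\mathcal K_J=\{y:\|X_h^\top y\|\le\gamma(y)\text{ for all }h\notin\mathcal S\}.$$

Then $\mathcal A_J\subseteq\mathcal K_J$, and the sets $\mathcal K_J$ partition $\mathbb R^n$ up to null sets. The function $\gamma$ is constant on each slice, so the slices of $\mathcal K_J$ are convex. They are compact for almost every design, because $X_h^\top$ is injective on $\mathcal L$ for $h\notin\mathcal S$.

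Unless it indexes a sum or a construction, $J$ now denotes the random set with $Y\in\mathcal K_J$. Write $z=X^\top Y$ with blocks $z_h$, and put $\gamma=\gamma(Y)$, $\varsigma=\|Y\|/\sqrt n$ and $\mathcal F=\sigma(X_1,Y,J,X_J)$. Consider the $\mathcal F$-measurable event

$$\mathcal E=\{1/2\le\varsigma\le2,\ \ |\gamma/\varsigma-\sqrt k|\le C,\ \ R^2\le Cks\}.$$

For suitable $C$ we have $\mathbb P(\mathcal E^c)\le e^{-ck}$, for the following reasons.

- Marginally, $Y\sim\mathcal N(0,(1+a^2/n)I_n)$.
- Given $(X_1,Y)$, the variables $\|z_h\|/\varsigma$ for $h\ge2$ are i.i.d. $\chi_k$. Hoeffding's inequality controls their order statistic $\gamma/\varsigma$.
- We have $R\le\|\mathcal P_XY\|\le\|\mu\|+\|\mathcal P_X(Y-\mu)\|$, and the last term is $\chi_{kG}$.

Given $\mathcal F$, the blocks $X_h$ with $h\notin\mathcal S$ are independent Gaussian matrices conditioned on $\|z_h\|<\gamma$. Their number is of order $s$. The $\chi_k$ density is bounded above, and it is bounded below within any fixed distance of $\sqrt k$. So on $\mathcal E$, each conditioning event has probability at least $c$. Also, each *gap* $\gamma-\|z_h\|$ has conditional density at most $C$ everywhere and at least $c$ on $[0,1]$.

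**Lemma 2.** *On $\mathcal E$, for every $\mathcal F$-measurable $\delta\in\mathcal L$,*

$$\mathbb P\{Y+\delta\in\mathcal K_J\mid\mathcal F\}\le e^{-c\min(\Lambda\|\delta\|,\,s)}.$$

*If $\|\delta\|\le1$, then also $\mathbb P\{Y+\delta\notin\mathcal K_J\mid\mathcal F\}\le C\Lambda\|\delta\|$.*

*Proof.* Write $\delta=bY+\delta'$ with $\delta'\perp Y$, and put $\varepsilon=\|\delta'\|/\sqrt n$. Since $\delta\in\mathcal L$, we have $|b|\le R\|\delta\|/\|Y\|^2$. Using $k^2s=o(n)$, we get $\varepsilon=(1+o(1))\|\delta\|/\sqrt n$ and $|b|\gamma\le\varepsilon$. For $h\notin\mathcal S$,

$$X_h^\top(Y+\delta)=z_h+\varepsilon\zeta+bz_h,\qquad\|bz_h\|\le\varepsilon,$$

where $\zeta\sim\mathcal N(0,I_k)$ is independent of $z_h$. Let $\zeta'$ be the coordinate of $\zeta$ along $z_h$. The pair $(\zeta',\|\zeta\|)$ is independent of $z_h$.

Constraint $h$ fails if its gap is below $\varepsilon$ and $\zeta'>2$. This has probability at least $c\min(\varepsilon,1)$. Independence over $h$ gives the first claim.

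Conversely, failure requires $\|z_h+\varepsilon\zeta\|>\gamma-\varepsilon$. Expanding the square, the gap must then be at most

$$\varepsilon\Big(1+2|\zeta'|+\frac{\varepsilon\|\zeta\|^2}{\gamma-\varepsilon}\Big).$$

For $\|\delta\|\le1$ this quantity has mean at most $C\varepsilon$. The density bound and a union bound give the second claim. $\square$

Next let $\Pi$ be the coordinate projection onto $\mathcal S$. Define linear maps by

$$b_1(y)=\eta X^\top y,\qquad b_{t+1}(y)=(I-\eta X^\top X)\Pi b_t(y)+\eta X^\top y.$$

Apart from ties, $y\in\mathcal A_J$ exactly when $\|b_t(y)_{h'}\|>\|b_t(y)_h\|$ for all $t\le T$, $h'\in\mathcal S$ and $h\notin\mathcal S$.

**Lemma 3.** *Each of $\|\mathcal P_{\mathcal L}\mu\|^2$, $R^2-k$ and $\|z_1\|^2-\gamma^2$ equals $(1+o_P(1))a^2$. For $2\le t\le T$,*

$$\min_{h\in\mathcal S}\|b_t(Y)_h\|\ge(2\eta-\eta^2-o_P(1))\sqrt k,\qquad\max_{h\notin\mathcal S}\|b_t(Y)_h\|\le(\eta+o_P(1))\sqrt k.$$

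*Proof.* The standard bound on Gaussian singular values gives

$$\|X^\top X-I\|=O_P(\sqrt{ks/n})=o_P(k^{-1/2}).$$

The same bound holds for the Schur complement $X_1^\top\mathcal P_{X_J}^\perp X_1$. This proves the claim for $\mathcal P_{\mathcal L}\mu=\mathcal P_{X_J}^\perp\mu$.

It also gives $R^2=(1+o_P(k^{-1/2}))\|X_1^\top\widetilde Y\|^2$, where $\widetilde Y=\mathcal P_{X_J}^\perp Y$. Since $\|\mathcal P_XY\|^2=O_P(ks)$, we have $\|\widetilde Y\|^2/n=1+o_P(k^{-1/2})$. Given $(Y,X_2,\dots,X_G)$, the column $x$ is distributed as

$$\mathcal N\Big(\frac{aY}{n+a^2},\frac{I_n}{n+a^2}\Big),$$

and the other columns of $X_1$ keep their original law. Hence $\|X_1^\top\widetilde Y\|^2=k+O_P(\sqrt k)+(1+o_P(1))a^2$, which proves the claim for $R$.

The same calculation with $Y$ gives $\|z_1\|^2/\varsigma^2=k+(1+o_P(1))a^2$. The third claim follows because $\gamma^2/\varsigma^2=k+O_P(\sqrt k)$ and $\varsigma\to1$.

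If $X^\top X$ were replaced by $I$ in the recursion, $b_t(Y)$ would equal $(1-(1-\eta)^t)z$ on $\mathcal S$ and $\eta z$ elsewhere. Let $e$ be the difference between $b_t(Y)$ and this vector. Then $\|e\|=o_P(\|z\|)=o_P(\sqrt{ks})$. Also, with the first coordinate omitted, all blocks of $z$ have norm $(1+o_P(1))\sqrt k$ uniformly, since $k/\log n\to\infty$.

Let $I$ be either the set of columns in $\mathcal S$ other than $x$, or the set of columns outside $\mathcal S$. Given $(x,Y,z)$, the law of $X$ is invariant under $X_I\mapsto X_IO$ for every orthogonal $O$ fixing $z_I$. This map sends $e_I$ to $O^\top e_I$. So the component of $e_I$ orthogonal to $z_I$ has a uniformly distributed direction, in a space of dimension of order $ks$.

A uniform unit vector in that space has norm at most $C/\sqrt s$ on every block, except with probability at most $Ge^{-ck}$. This component therefore has norm $o_P(\sqrt k)$ uniformly over blocks. The remaining component is $o_P(1)z_I$. The two inequalities follow, since restoring the first coordinate can only increase the norm of block 1. $\square$

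Lemma 3 shows that $Y\in\mathcal A_J$ with probability tending to one. It also shows that every inequality defining $\mathcal A_J$, other than those defining $\mathcal K_J$, holds at $Y$ with a margin tending to infinity. The maps $b_t$ have norm $O_P(1)$. So, with probability tending to one, those inequalities hold throughout the unit ball around $Y$.

### A.4 Proof of Theorem 2

The opening assertions follow from Lemma 3.

*Part (a).* Let $\ell=(m\Lambda)^{-1/2}$, so that $\Lambda\ell\to0$ and $m\ell\to\infty$. By Lemma 2, both points $Y\pm\ell U$ lie in $\mathcal K_J$ with probability tending to one. Convexity and the margins just noted then give $(R-\ell,R+\ell)\subseteq\mathcal R_Y$.

Let $p_t(r)$ be the integrand in (1). Its logarithmic derivative $t-r+(k-1)/r$ is decreasing in $r$. By Lemma 3, this derivative equals $t-(1+o_P(1))m$ at $r=R\pm\ell$.

Fix $\varepsilon>0$. For $t=(1-\varepsilon)m$, the derivative is at most $-\varepsilon m/2$ on $[R-\ell,\infty)$, with probability tending to one. Then

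$$f_Y(t)\le\frac{\int_R^\infty p_t}{\int_{R-\ell}^\infty p_t}\le e^{-\varepsilon m\ell/2}\to0.$$

In the same way, for $t=(1+\varepsilon)m$,

$$1-f_Y(t)\le\frac{\int_0^Rp_t}{\int_0^{R+\ell}p_t}\le e^{-\varepsilon m\ell/2}\to0.$$

Hence $L_\alpha$ lies between $(1-\varepsilon)m$ and $(1+\varepsilon)m$ with probability tending to one.

*Part (b).* Let $\tau$ be the exit time from the realized set $\mathcal K_J$. The event $\tau\ge u$ implies $Y+\delta\in\mathcal K_J$, where $\delta=\mathcal P_{\mathcal L}(u\mu+B_u)$. Given $\mathcal F$, the variable $\|\delta\|^2/u$ is noncentral $\chi_k^2$. So $\|\delta\|\ge\sqrt{ku}/2$ except with probability $e^{-ck}$. Applying Lemma 2 conditionally on $B_u$, we find a constant $c_1>0$ with

$$\mathbb P\{\tau\ge u\}\le e^{-c_1M\sqrt u}+2e^{-ck}\qquad\text{for }0<u\le n/k.\tag{8}$$

Put $b=2a+\rho$ and $t=(4\log n/(c_1M))^2\le n/k$. With probability tending to one the design satisfies $\|\mu\|\le2a$, and then $D\le b^2$ for every $J$.

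For such a design, apply Theorem 1 to each pair $(\mathcal A_J,\mathcal K_J)$ and sum over $J$. The exit time from $\mathcal K_J$ is zero unless $J$ is the realized set. Use the Cauchy–Schwarz inequality on the sum, and then average over $X$. Since $Y\in\bigcup_J\mathcal A_J$ with probability tending to one, we obtain

$$|\mathbb E\psi-\alpha|\le o(1)+\int_0^t\frac{b^2}2e^{b^2u/2}\,\mathbb P\{\tau\ge u\}\,du+b^2e^{b^2t/2}\sqrt{\mathbb P\{\tau\ge t\}}.$$

By assumption $b^2=o(M^2/\log n)$. Hence $e^{b^2t/2}=n^{o(1)}$, and $b^2u\le c_1M\sqrt u$ for all $u\le t$. By (8), the integral is at most

$$\frac{b^2}2\int_0^\infty e^{-c_1M\sqrt u/2}du+2n^{o(1)}e^{-ck}=\frac{4b^2}{c_1^2M^2}+o(1)=o(1).$$

The last term is at most $n^{1+o(1)}(n^{-4}+2e^{-ck})^{1/2}=o(1)$. Thus the power tends to $\alpha$.

For an exact bound, this gives $\mathbb P\{\widehat L>\rho\}\to\alpha$. Choose $\rho'\in(0,\rho]$ with $\mathbb P\{0<\widehat L\le\rho'\}\le1/n$. Applying the result at $\rho'$ gives $\mathbb P\{\widehat L>0\}\to\alpha$.

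*Part (c).* We use Wijsman's device [13] of applying a differential operator to a compactly supported function. We construct $\psi$ on $\mathcal A_J$ whenever

$$\|X\|\le2\quad\text{and}\quad\max_{h\notin\mathcal S}\|X_h^\top\mathcal P_{\mathcal L}\|\le C\sqrt{k/n}.$$

In all other cases we set $\psi=\alpha$. These conditions depend only on $(X,J)$. They hold for the realized $J$ with probability tending to one, by the conditional law of the blocks $X_h$ and a union bound.

Write $[y]=\sqrt{k+\|y\|^2}$ and $N=s\sqrt{a/M}$. The event $\mathcal A_J$ is the set where all of the following functions $E_j$ are positive, with $h\notin\mathcal S$, $h'\in\mathcal S$ and $2\le t\le T$:

$$N\big([\gamma(y)]-[X_h^\top y]\big),\qquad\sqrt k\big([X_1^\top y]-[X_h^\top y]\big),\qquad\sqrt k\big([b_t(y)_{h'}]-[b_t(y)_h]\big).$$

All derivatives below are taken in $v=\mathcal P_{\mathcal L}y$. For a linear map $A$, the function $[Av+y_0]$ has gradient of norm at most $\|A\|$ and Laplacian in $[0,\sqrt k\|A\|^2]$. Since $N\sqrt{k/n}=\sqrt{aM}\ge\sqrt k$ and $N\ge\sqrt k$, it follows that

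$$\|\nabla E_j\|\le C\sqrt{aM},\qquad|\Delta E_j|\le CaM.$$

Let $\Phi=\sum_je^{-E_j}$. Fix a smooth $\Theta:[0,\infty)\to[0,1]$ equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$. On each slice, $\Theta(\Phi)$ is smooth and compactly supported inside $\mathcal A_J$. Its gradient is $O(\sqrt{aM})$ and its Laplacian is $O(aM)$.

Put $V=\|v\|^2-k-\rho^2$. Define $\Xi=\Theta(\Phi)\,\Theta(a^2/(8V))/V$ for $V>0$, and $\Xi=0$ otherwise. Let

$$F=\frac{(\Delta-\rho^2)(\Xi\varphi_0)}{\varphi_0}=V\Xi+\Delta\Xi-2\langle v,\nabla\Xi\rangle.$$

Integration by parts gives $\int F\varphi_\theta=(\|\theta\|^2-\rho^2)\int\Xi\varphi_\theta$, so (2) holds on every slice.

On the support of $\Xi$ we have $V\ge a^2/4$ and $k+\|v\|^2\le CV$. The product rule then gives $|F-V\Xi|\le\varepsilon_n:=C\sqrt{M/a}$. Since $0\le V\Xi\le1$, the function

$$\psi=\alpha+\frac{1-\alpha}{1+\varepsilon_n}F$$

takes values in $[0,1]$ for large $n$, and it is exact at $\rho$.

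It remains to show that $V\Xi=1$ at $Y$ with probability tending to one. Lemma 3 gives $V\ge a^2/2$. On $\mathcal E$, each $E_j$ of the first kind is at least $cN$ times a gap. These terms therefore contribute at most $Cs/N\to0$ to $\mathbb E[\Phi\mid\mathcal F]$. By Lemma 3 and $a/\sqrt k\to\infty$, all other $E_j$ are at least $ck$, and they contribute at most $TG^2e^{-ck}\to0$. Thus $\Phi(Y)\to0$ and $\psi(Y)\to1$ in probability. $\square$

### A.5 Proof of Theorem 3

Write $y=ru+w$, with $u$ a unit vector in $\mathcal L$ and $w\perp\mathcal L$. The optimality conditions for the group lasso give

$$\mathcal A_w=\{ru:r>\lambda,\ u\in\Omega_w\},\qquad\Omega_w=\{u:\|X_h^\top(\lambda u+w)\|\le\lambda\text{ for all }h\ne g\}.$$

Suppose first that $X_g$ is orthogonal to the other groups. Given selection, $R$ is then a noncentral $\chi_k$ variable truncated to $(\lambda,\infty)$. Its survival function $\bar G_\rho(r)$ is continuous and increasing in $\rho=\|\mathcal P_{\mathcal L}\mu\|$, by the monotone likelihood ratio property, and tends to one as $\rho\to\infty$. Therefore $\widehat L=\inf\{\rho\ge0:\bar G_\rho(R)\ge\alpha\}$ is finite, exact and monotone.

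Now suppose $X_g^\top X_h\ne0$ for some $h\neq g$. Choose a unit vector $b$ with $x=\mathcal P_{\mathcal L}X_hb\ne0$. Put $u_0=-x/\|x\|$ and fix $0<\varepsilon<\min(1,\|x\|)$. Since $X$ has full column rank, there is a $w\perp\mathcal L$ with

$$X_h^\top(\lambda u_0+w)=\lambda(1-\varepsilon)b,\qquad X_{h'}^\top(\lambda u_0+w)=0\quad\text{for }h'\ne g,h.$$

Then $\Omega_w$ contains a neighborhood of $u_0$ in the sphere. Every $u\in\Omega_w$ satisfies

$$\lambda\ge b^\top X_h^\top(\lambda u+w)=\lambda\big(1-\varepsilon+\|x\|+\langle x,u\rangle\big),$$

so $\langle x,u\rangle\le\varepsilon-\|x\|<0$. These properties persist under small changes of $w$. Hence, for an open set of $w$, the slice has positive measure and lies in $\{\langle x,v\rangle<0\}$.

Let $\widehat L$ be exact and monotone. Choose such a $w$ at which (2) holds for $\psi=\mathbb P\{\widehat L>\rho\mid Y\}$ and every positive integer $\rho$. Fix one such $\rho$, and let $\bar F(r)$ be the average of $F_w$ over the sphere of radius $r$.

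Lemma 1(i) gives $H(0)=0$. Together with the average of (2) over $\theta$, this yields

$$\int\bar F(\|v\|)\varphi_0(v)\Gamma(v)\,dv=0,\qquad\int\bar F(\|v\|)\varphi_0(v)I(v)\,dv=0.\tag{9}$$

Here $I(v)$ is the average of $e^{\langle\theta,v\rangle}$ over $\|\theta\|=\rho$. It is radial and increasing in $\|v\|$, so $\Gamma/I$ is strictly decreasing in $\|v\|$.

The function $\bar F$ is zero on $(0,\lambda]$ and, by monotonicity, nondecreasing on $(\lambda,\infty)$. If it has a single sign, (9) forces it to vanish almost everywhere. Otherwise it passes from nonpositive to nonnegative values at some $r_0$. Let $c_0$ be the value of $\Gamma/I$ at that radius. Then $\bar F\cdot(\Gamma-c_0I)\le0$, and (9) again forces $\bar F=0$ almost everywhere.

Consequently, when $\mathcal P_{\mathcal L}\mu=0$,

$$\mathbb P\{\widehat L>\rho\mid Y\in\mathcal A,\ \mathcal P_{\mathcal L}^\perp Y=w\}=\alpha\quad\text{for every positive integer }\rho.$$

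Letting $\rho\to\infty$ shows that $\widehat L=+\infty$ with conditional probability $\alpha$. This holds for a set of $w$ of positive measure, so $\widehat L$ is not finite. $\square$

## References

[1] D. W. K. Andrews. Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper 1815R, 2012.

[2] A. J. Devaney and E. Wolf. Radiating and nonradiating classical current distributions and the fields they generate. *Physical Review D*, 8, 1973.

[3] W. Fithian, D. Sun, and J. Taylor. Optimal inference after model selection. arXiv:1410.2597.

[4] P. Hoff and S. Tokdar. Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.

[5] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[6] D. Kivaranovic and H. Leeb. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association*, 116, 2021.

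[7] J. D. Lee, D. L. Sun, Y. Sun, and J. E. Taylor. Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 44, 2016.

[8] Yu. V. Linnik. *Statistical Problems with Nuisance Parameters*. American Mathematical Society, 1968.

[9] J. R. Loftus and J. E. Taylor. Selective inference in regression models with groups of variables. arXiv:1511.01478.

[10] H. Ota. Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.

[11] S. Panigrahi, P. W. MacDonald, and D. Kessler. Approximate post-selective inference for regression with the group LASSO. arXiv:2012.15664.

[12] F. Trèves. *Linear Partial Differential Equations with Constant Coefficients*. Gordon and Breach, 1966.

[13] R. A. Wijsman. Incomplete sufficient statistics and similar tests. *Annals of Mathematical Statistics*, 29, 1958.

[14] F. Yang, R. F. Barber, P. Jain, and J. Lafferty. Selective inference for group-sparse linear models. arXiv:1607.08211.
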